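\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[left=1.3in,right=1.3in,top=1.25in,bottom=1.25in]{geometry}
\usepackage[small]{titlesec}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\renewcommand{\Pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{\bf\Large Monotone Additive Statistics:\\
A Short Proof of the Representation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mu, Pomatto, Strack and Tamuz showed that a statistic of bounded random
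variables that respects stochastic dominance and adds over independent sums
is, in a unique way, a mixture of normalized cumulant generating functions and
their limits. We give a short proof. After rounding to a lattice, the main
step becomes a classical fact about polynomials, which follows from one
identity between quadratics. A power series for a biased coin then yields the
existence and the uniqueness of the mixing measure together. We also deduce
their representation for random variables with all exponential moments
directly from the bounded case.
\end{abstract}

\section{Introduction}

Why should exponential moments govern every monotone and additive way of
evaluating a gamble? Suppose that a number $\Phi(X)$ is attached to the
distribution of each bounded random variable $X$. Suppose also that $\Phi$
fixes constants, respects first-order stochastic dominance, and adds over
independent sums. None of these conditions mentions the exponential function.
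Yet \citet*{MPST} proved that they force
\[
  \Phi(X)=\int K_a(X)\,\dd\mu(a),
  \qquad\text{where}\qquad
  K_a(X)=\frac1a\log\E{\ee^{aX}},
\]
for a unique probability measure $\mu$ on $[-\infty,\infty]$. At $a=0$ and
$a=\pm\infty$, the value $K_a(X)$ is understood as a limit.

This paper gives an algebraic explanation. To a pair of bounded random
variables with values in $\{0,1,2,\ldots\}$ we attach the polynomial whose
coefficients are the differences of their tail probabilities. Stochastic
dominance says that the \emph{coefficients} of this polynomial are
non-negative. A strict ranking by $K_a$, for all real $a$, says that its
\emph{values} on $(0,\infty)$ are positive. Adding the same independent noise
to both variables, which does not change how $\Phi$ ranks them, multiplies the
polynomial by the generating function of the noise. By a lemma of Poincar\'e,
a suitable multiplication turns positive values into non-negative
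coefficients. So $\Phi$ must follow the $K_a$ whenever they are unanimous, and
rounding extends this conclusion to all bounded random variables.

It follows that $\Phi(X)$ is a bounded linear functional of the function
$a\mapsto K_a(X)$. We show that these functions span a dense subspace of the
continuous functions on $[-\infty,\infty]$, even if $X$ ranges only over coin
tosses. Hence exactly one measure represents $\Phi$.

We prove every step, including Poincar\'e's lemma. Apart from calculus, the
argument uses three textbook results: the factorization of a real polynomial
into linear and quadratic factors, the Weierstrass Approximation Theorem, and
the Riesz Representation Theorem on a compact interval.

\medskip

We then turn to random variables with all exponential moments, for which
\citet{MPST} show that the same formula holds with $\mu$ compactly supported
in $\R$. Their proof redoes both the stochastic comparison and the functional
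analysis on the larger domain. We show that neither has to be redone, because
on that domain $\Phi$ is automatically continuous under truncation.

\subsection{Related Literature}

\citet*{GKLT} obtain mixtures of the $K_a$ under the assumption that $\Phi$
follows the $K_a$ whenever they are unanimous. The central difficulty, first
resolved by \citet{MPST}, is to derive this assumption from monotonicity and
additivity. We know of three earlier routes. \citet{MPST} add truncated
Gaussian noise, and estimate the resulting convolution separately in the
center, in the tails, and near the truncation points. As they point out, one
can instead use \citet[Proposition~2.5]{AN}, who compare long i.i.d.\ sums by
means of Cram\'er's large deviation theorem, Legendre transforms, and a
uniform convergence argument. Finally, \citet{Fritz} derives a comparison
theorem on ordered abelian groups from his Vergleichsstellensatz for
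preordered semirings, and \citet{Whitmeyer} uses it to extend the
representation to random vectors. The last two routes also prove results, on
large samples and on higher dimensions, that we do not address.

We keep the plan of \citet{MPST}: cancel an independent noise term, deduce a
Lipschitz bound, and apply the Riesz theorem. The simplification lies in how
the plan is carried out. The noise comes from an exact polynomial identity,
with no tail estimate or limit theorem. And one density lemma replaces both
their appeal to Kantorovich's extension theorem and their separate proof of
uniqueness.

The closest precedent for our method is in quantum information theory.
\citet{Turgut} characterizes catalytic majorization of probability vectors by
passing to a lattice and applying the same polynomial lemma. We carry this
idea over to stochastic dominance. In his setting the passage to a lattice
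takes a delicate perturbation argument, whereas here rounding suffices.
Sandwiching by finitely supported distributions also appears in
\citet[Lemma~4.12]{Fritz}, and \citet{ST} use polynomials with non-negative
coefficients to study endomorphisms of convolution semigroups. The polynomial
lemma goes back to \citet{Poincare}; see \citet{Polya} and \citet{MS} for
extensions. The angle-doubling proof that we include is folklore.

On the unbounded domain we borrow a device from \citet{MPST} and
\citet*{FMT}, who reach a contradiction by dominating a whole sequence of
random variables with a single one.

\medskip

Definitions and the two representation theorems are in \S\ref{sec:mas}. In
\S\ref{sec:overview} we translate stochastic dominance into polynomials and
state the comparison on which the proof rests. Appendix~\ref{app:main}
completes the proof for bounded random variables, and
Appendix~\ref{app:unbounded} treats the larger domain.

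\section{Monotone Additive Statistics}\label{sec:mas}

Fix a nonatomic probability space, and let $L^\infty$ be the set of bounded
real random variables on it. Write $X\geq_1Y$ if $\Pr{X>t}\geq\Pr{Y>t}$ for
every $t\in\R$. A \emph{statistic} is a map $\Phi\colon L^\infty\to\R$ that
depends only on the distribution of its argument and has $\Phi(c)=c$ for each
constant $c$. It is
\begin{itemize}
  \item \emph{monotone} if $\Phi(X)\geq\Phi(Y)$ whenever $X\geq_1Y$;
  \item \emph{additive} if $\Phi(X+Y)=\Phi(X)+\Phi(Y)$ for all independent
  $X$ and $Y$.
\end{itemize}
A nonatomic space carries an independent sequence with any prescribed
distributions. Since only distributions matter, we introduce independent
random variables freely, replacing the given ones by copies if necessary.

Let $\Rbar=[-\infty,\infty]$, and let $\mathcal{C}(\Rbar)$ be the space of
continuous real functions on this compact interval, with the supremum norm
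$\|\cdot\|$. For real $a\neq0$ put $K_a(X)=\frac1a\log\E{\ee^{aX}}$. Let
$K_{-\infty}(X)$, $K_0(X)$ and $K_\infty(X)$ be the essential infimum, the
mean and the essential supremum of $X$. Each $K_a$ is a monotone additive
statistic, and for $X\in L^\infty$ the function
\[
  K_X\colon a\mapsto K_a(X)
\]
belongs to $\mathcal{C}(\Rbar)$.\footnote{Continuity at $0$ holds because
$\log\E{\ee^{aX}}$ has derivative $\E{X}$ there. For continuity at $\infty$,
note that $c+\frac1a\log\Pr{X>c}\leq K_a(X)\leq K_\infty(X)$ for all $a>0$ and
$c<K_\infty(X)$. For $-\infty$, use $K_{-a}(X)=-K_a(-X)$.}

\begin{theorem}[\citealp{MPST}]\label{thm:main}
The monotone additive statistics on $L^\infty$ are exactly the maps
\begin{equation}\label{eq:rep}
  \Phi(X)=\int_{\Rbar}K_a(X)\,\dd\mu(a),
\end{equation}
where $\mu$ is a Borel probability measure on $\Rbar$. The measure $\mu$ is
uniquely determined by $\Phi$.
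\end{theorem}

The same definitions make sense on the set $L_M$ of random variables $X$ with
$\E{\ee^{aX}}<\infty$ for all $a\in\R$.

\begin{theorem}[\citealp{MPST}]\label{thm:unbounded}
The monotone additive statistics on $L_M$ are exactly the maps \eqref{eq:rep}
in which the probability measure $\mu$ is supported on a compact subset of
$\R$. Again $\mu$ is uniquely determined by $\Phi$.
\end{theorem}

Our proof of Theorem~\ref{thm:main} also shows that few gambles are needed to
identify $\mu$. Two monotone additive statistics on $L^\infty$ coincide as
soon as they agree on the random variables with values in $\{-1,1\}$. The
original uniqueness argument uses gambles with arbitrarily large stakes.

\section{Overview of the Proof of Theorem~\ref{thm:main}}\label{sec:overview}

For bounded random variables $M$ and $N$ with values in $\{0,1,2,\ldots\}$,
define the polynomial
\[
  p_{M,N}(z)=\sum_{k\geq0}\bigl(\Pr{M>k}-\Pr{N>k}\bigr)z^k.
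\]
Taking expectations in $z^M-1=(z-1)\sum_{0\leq k<M}z^k$, and likewise for $N$,
gives
\begin{equation}\label{eq:pgf}
  \E{z^M}-\E{z^N}=(z-1)\,p_{M,N}(z).
\end{equation}
This polynomial has three properties.
\begin{enumerate}
  \item[(i)] $M\geq_1N$ if and only if $p_{M,N}$ has non-negative
  coefficients.
  \item[(ii)] For each $a\in\R$, the number $p_{M,N}(\ee^a)$ has the same sign
  as $K_a(M)-K_a(N)$.
  \item[(iii)] If $W$ is bounded, takes values in $\{0,1,2,\ldots\}$, and is
  independent of $M$ and $N$, then $p_{M+W,N+W}(z)=p_{M,N}(z)\,\E{z^W}$.
\end{enumerate}
Property (i) restates the definition of $\geq_1$. For $a\neq0$, (ii) follows
from \eqref{eq:pgf} because $\ee^a-1$ has the sign of $a$; for $a=0$ it
follows from $p_{M,N}(1)=\E{M}-\E{N}$. Property (iii) follows from
\eqref{eq:pgf} and independence.

For example, let $M$ equal $1$ or $3$ with probabilities $\frac23$ and
$\frac13$, and let $N$ equal $0$ or $2$ with probabilities $\frac13$ and
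$\frac23$.\footnote{A pair with the same supports and different weights
appears in \citet[Example~1.4]{AN}.} Then $p_{M,N}(z)=\frac13(1-z+z^2)$. Its
values are positive, so $K_a(M)>K_a(N)$ for all real $a$. One coefficient is
negative, so $M$ does not dominate $N$. But
\[
  \frac{1-z+z^2}{3}\cdot\frac{1+z}{2}=\frac{1+z^3}{6},
\]
and so $M+W\geq_1N+W$ when $W$ is an independent fair coin on $\{0,1\}$.

Poincar\'e's lemma says that every polynomial that is positive on $(0,\infty)$
has such a multiplier. Together with rounding to a grid of mesh $\eps$, it
gives the following comparison, which is proved in
\S\ref{app:catalyst}.\footnote{This is a version of Theorem~6 in \citet{MPST},
and implies it. Indeed, if $K_X>K_Y$ on all of $\Rbar$, then by compactness
$K_{X-2\eps}\geq K_Y$ for some $\eps>0$, and so $X+Z\geq_1Y+Z$.}

\begin{theorem}\label{thm:catalyst}
Suppose $X,Y\in L^\infty$ and $K_a(X)\geq K_a(Y)$ for every $a\in\R$. Then for
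each $\eps>0$ there is a random variable $Z$, independent of $X$ and $Y$ and
taking finitely many values, such that $X+Z+2\eps\geq_1Y+Z$.
\end{theorem}

Since an additive statistic lets us cancel $Z$, we obtain a Lipschitz bound.

\begin{lemma}\label{lem:lipschitz}
Every monotone additive statistic $\Phi$ on $L^\infty$ satisfies
\[
  |\Phi(X)-\Phi(Y)|\leq\|K_X-K_Y\|\qquad\text{for all }X,Y\in L^\infty.
\]
\end{lemma}

\begin{proof}
Let $c=\|K_X-K_Y\|$, so that $K_{X+c}\geq K_Y$. Apply
Theorem~\ref{thm:catalyst} to $X+c$ and $Y$. Monotonicity and additivity give
$\Phi(X)+c+\Phi(Z)+2\eps\geq\Phi(Y)+\Phi(Z)$. As $\eps$ is arbitrary,
$\Phi(Y)-\Phi(X)\leq c$. Now exchange $X$ and $Y$.
\end{proof}

Thanks to this bound, $K_X\mapsto\Phi(X)$ extends to a linear functional of
norm one on the span of the functions $K_X$. We show in \S\ref{app:density}
that this span is dense in $\mathcal{C}(\Rbar)$, and read off the measure
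$\mu$ in \S\ref{app:riesz}.

\begin{thebibliography}{99}

\bibitem[Aubrun and Nechita(2009)]{AN}
G.~Aubrun and I.~Nechita.
Stochastic domination for iterated convolutions and catalytic majorization.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques},
45(3):611--625, 2009. arXiv:0707.0211.

\bibitem[Fritz(2020)]{Fritz}
T.~Fritz.
Characterizing the asymptotic and catalytic stochastic orders on topological
abelian groups. arXiv:2004.13655, 2020. Also circulated as \emph{The
asymptotic comparison of random walks on topological abelian groups}, whose
numbering we follow.

\bibitem[Fritz et~al.(2026)Fritz, Mu, and Tamuz]{FMT}
T.~Fritz, X.~Mu, and O.~Tamuz.
Monotone additive statistics on heavy-tailed convolution semigroups.
arXiv:1912.01733, version of July 2026.

\bibitem[Goovaerts et~al.(2004)Goovaerts, Kaas, Laeven, and Tang]{GKLT}
M.~J. Goovaerts, R.~Kaas, R.~J.~A. Laeven, and Q.~Tang.
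A comonotonic image of independence for additive risk measures.
\emph{Insurance: Mathematics and Economics}, 35(3):581--594, 2004.

\bibitem[Motzkin and Straus(1969)]{MS}
T.~S. Motzkin and E.~G. Straus.
Divisors of polynomials and power series with positive coefficients.
\emph{Pacific Journal of Mathematics}, 29(3):641--652, 1969.

\bibitem[Mu et~al.(2024)Mu, Pomatto, Strack, and Tamuz]{MPST}
X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz.
Monotone additive statistics.
\emph{Econometrica}, 92(4):995--1031, 2024. arXiv:2102.00618.

\bibitem[Poincar\'e(1883)]{Poincare}
H.~Poincar\'e.
Sur les \'equations alg\'ebriques.
\emph{Comptes Rendus de l'Acad\'emie des Sciences}, 97:1418--1419, 1883.

\bibitem[P\'olya(1928)]{Polya}
G.~P\'olya.
\"Uber positive Darstellung von Polynomen.
\emph{Vierteljahrsschrift der Naturforschenden Gesellschaft in Z\"urich},
73:141--145, 1928.

\bibitem[Sandomirskiy and Tamuz(2023)]{ST}
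F.~Sandomirskiy and O.~Tamuz.
On the origin of the Boltzmann distribution. arXiv:2307.11372, 2023.

\bibitem[Turgut(2007)]{Turgut}
S.~Turgut.
Necessary and sufficient conditions for the trumping relation.
arXiv:0707.0444, 2007.

\bibitem[Whitmeyer(2026)]{Whitmeyer}
M.~Whitmeyer.
Multidimensional risk made easy. arXiv:2607.01229, 2026.

\end{thebibliography}

\appendix
\bigskip
\begin{center}
  {\Large\textbf{Appendix}}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:catalyst}}\label{app:catalyst}

\begin{lemma}[Poincar\'e]\label{lem:poincare}
If a real polynomial $p$ is positive on $(0,\infty)$, then there is a nonzero
polynomial $q$ such that $q$ and $pq$ both have non-negative coefficients.
\end{lemma}

\begin{proof}
The polynomial $p$ is a product of a positive constant, linear factors $z+r$
with $r\geq0$, and quadratic factors
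\[
  f_{r,\theta}(z)=z^2-2rz\cos\theta+r^2,\qquad r>0,\quad 0<\theta<\pi.
\]
It suffices to find a multiplier $q$ for each factor and take their product.
The only factors with a negative coefficient are the $f_{r,\theta}$ with
$\theta<\pi/2$. For these, $f_{r,\theta}(-z)$ has non-negative coefficients,
and
\[
  f_{r,\theta}(z)\,f_{r,\theta}(-z)=f_{r^2,2\theta}(z^2).
\]
So if $q(z)$ works for $f_{r^2,2\theta}$, then $f_{r,\theta}(-z)\,q(z^2)$
works for $f_{r,\theta}$. Finitely many doublings bring $\theta$ into
$[\pi/2,\pi)$, where $q=1$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:catalyst}]
After adding a common constant we may assume $X,Y\geq0$. Put
$M=\lfloor X/\eps\rfloor+1$ and $N=\lfloor Y/\eps\rfloor$, so that $M>X/\eps$
and $N\leq Y/\eps$. Since $K_a(X/\eps)=K_{a/\eps}(X)/\eps$, and likewise for
$Y$,
\[
  K_a(M)>K_a(X/\eps)\geq K_a(Y/\eps)\geq K_a(N)\qquad\text{for all }a\in\R.
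\]
By property (ii) of \S\ref{sec:overview}, $p_{M,N}$ is positive on
$(0,\infty)$. Take $q$ from Lemma~\ref{lem:poincare}, scaled so that $q(1)=1$.
Its coefficients are then the distribution of a random variable $W$, which we
take independent of $X$ and $Y$, and $q(z)=\E{z^W}$. By (iii) and (i),
$M+W\geq_1N+W$. With $Z=\eps W$ we conclude that
\[
  X+Z+\eps\;\geq\;\eps(M+W)\;\geq_1\;\eps(N+W)\;\geq\;Y+Z-\eps. \qedhere
\]
\end{proof}

\subsection{Density}\label{app:density}

\begin{lemma}\label{lem:density}
The functions $K_B$, where $B$ takes values in $\{-1,1\}$, span a dense
subspace of $\mathcal{C}(\Rbar)$.
\end{lemma}

\begin{proof}
Let $\mathcal{V}$ be their closed linear span. The functions $\tau(a)=\tanh a$
and $h(a)=(\tanh a)/a$ extend to elements of $\mathcal{C}(\Rbar)$ of norm one.
For $|s|<1$, let $B_s$ equal $\pm1$ with probability $(1\pm s)/2$. Then
$\E{\ee^{aB_s}}=(1+s\tanh a)\cosh a$, so
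$K_a(B_s)-K_a(B_0)=\frac1a\log(1+s\tanh a)$ for real $a\neq0$. Expanding the
logarithm gives
\[
  K_{B_s}-K_{B_0}=\sum_{k\geq0}\frac{(-1)^ks^{k+1}}{k+1}\,h\tau^k,
\]
where the series converges in $\mathcal{C}(\Rbar)$. By induction on $k$, each
$h\tau^k$ lies in $\mathcal{V}$: subtract the preceding terms, divide by
$s^{k+1}$, and let $s\to0$.

As $\tau$ is a homeomorphism from $\Rbar$ onto $[-1,1]$, the Weierstrass
theorem now gives $hg\in\mathcal{V}$ for every $g\in\mathcal{C}(\Rbar)$. Since
$h>0$ on $\R$, these products include all continuous functions with compact
support in $\R$. Being closed, $\mathcal{V}$ thus contains all continuous
functions that vanish at $\pm\infty$. Finally, any pair of values at
$\pm\infty$ is matched by a linear combination of $K_1=1$ and $K_{B_0}$,
because $K_{B_0}(\pm\infty)=\pm1$.
\end{proof}

\subsection{Integral Representation and Uniqueness}\label{app:riesz}

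Each $K_a$ is a monotone additive statistic, and hence so is every map of the
form \eqref{eq:rep}. Conversely, let $\Phi$ be a monotone additive statistic.
We claim that for all $X_1,\ldots,X_n\in L^\infty$ and $c_1,\ldots,c_n\in\R$,
\begin{equation}\label{eq:bound}
  \Bigl|\sum_ic_i\Phi(X_i)\Bigr|\leq\Bigl\|\sum_ic_iK_{X_i}\Bigr\|.
\end{equation}
For integer $c_i$ this is Lemma~\ref{lem:lipschitz}: let $X$ be an independent
sum containing $c_i$ copies of $X_i$ for each positive $c_i$, and $Y$ an
independent sum containing $|c_i|$ copies of $X_i$ for each negative $c_i$.
The rational case follows by scaling, and the real case by continuity.

By \eqref{eq:bound}, the rule $I(K_X)=\Phi(X)$ gives a well-defined linear
functional of norm at most one on the span of the $K_X$. By
Lemma~\ref{lem:density}, $I$ has exactly one continuous extension to
$\mathcal{C}(\Rbar)$, and this extension has the same norm. The Riesz theorem
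identifies the continuous linear functionals on $\mathcal{C}(\Rbar)$ with the
finite signed Borel measures on $\Rbar$, the norm being the total variation.
Hence exactly one such measure $\mu$ satisfies \eqref{eq:rep}. Its total
variation is at most one and its total mass is $\Phi(1)=1$, so it is a
probability measure. This proves Theorem~\ref{thm:main}. \qed

\medskip

Lemma~\ref{lem:density} also shows that $\mu$ is determined by the values of
$\Phi$ on $\{-1,1\}$-valued random variables, as stated in \S\ref{sec:mas}.

\section{Proof of Theorem~\ref{thm:unbounded}}\label{app:unbounded}

For $X\in L_M$ the function $a\mapsto K_a(X)$ is continuous on $\R$. So if
$\mu$ has compact support in $\R$, then \eqref{eq:rep} is finite and defines a
monotone additive statistic on $L_M$.

Conversely, let $\Phi$ be any monotone additive statistic on $L_M$. By
Theorem~\ref{thm:main}, a unique probability measure $\mu$ on $\Rbar$
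satisfies \eqref{eq:rep} for all bounded $X$. We must show that $\mu$ has
compact support in $\R$ and that \eqref{eq:rep} holds on all of $L_M$. Note
that the \emph{reflection} $X\mapsto-\Phi(-X)$ is also a monotone additive
statistic on $L_M$, and that its measure is the image of $\mu$ under
$a\mapsto-a$.

\subsection{Step 1: Continuity at Zero}

\begin{lemma}\label{lem:zero}
If $Z_n\in L_M$ are non-negative and $\E{\ee^{aZ_n}}\to1$ for every real
$a>0$, then $\Phi(Z_n)\to0$.
\end{lemma}

\begin{proof}
By monotonicity $\Phi(Z_n)\geq0$. If the claim fails, then after passing to a
subsequence and relabeling we have $\Phi(Z_n)\geq\delta>0$ and
$\log\E{\ee^{nZ_n}}\leq2^{-n}$ for all $n$. Take the $Z_n$ independent, and
let $S=\sum_nZ_n$. For $a>0$, monotone convergence gives
\[
  \log\E{\ee^{aS}}=\sum_n\log\E{\ee^{aZ_n}}<\infty,
\]
since the $n$th term is at most $2^{-n}$ once $n\geq a$. As $S\geq0$, it
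follows that $S\in L_M$. But $\Phi(S)\geq\Phi(Z_1+\cdots+Z_n)\geq n\delta$ for
every $n$, which is impossible.
\end{proof}

\subsection{Step 2: Compact Support}

We test $\Phi$ on two-point gambles of the kind used by \citet{MPST}. Suppose
that $\mu([2n,\infty])>0$ for every $n\geq1$, and put
$c_n=1/\mu([2n,\infty])\geq1$. Let $Z_n$ equal $c_n$ with probability
$\ee^{-nc_n}$, and $0$ otherwise. For $0<a<n$,
\[
  1\leq\E{\ee^{aZ_n}}\leq1+\ee^{(a-n)c_n}\leq1+\ee^{a-n},
\]
so $\Phi(Z_n)\to0$ by Lemma~\ref{lem:zero}. On the other hand,
$K_a(Z_n)\geq0$ for all $a$, and $K_a(Z_n)\geq(1-n/a)c_n\geq c_n/2$ for
$a\in[2n,\infty]$. As $Z_n$ is bounded, \eqref{eq:rep} gives
$\Phi(Z_n)\geq1/2$, a contradiction. Thus $\mu([2n,\infty])=0$ for large $n$.
By reflection, $\mu([-\infty,-2n])=0$ for large $n$ as well.

\subsection{Step 3: Truncation}

\begin{lemma}\label{lem:truncation}
For every $X\in L_M$, both $\Phi(\min\{X,n\})$ and $\Phi(\max\{X,-n\})$
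converge to $\Phi(X)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
By reflection it suffices to treat $X_n=\min\{X,n\}$. Choose $c\in\R$ with
$\rho=\Pr{X\geq c}>0$. For $n\geq c$, let $Z_n\geq0$ be independent of $X$,
with the distribution of $(X-c)\mathbf{1}_{\{X>n\}}$ conditional on $X\geq c$.
Then $X_n+Z_n\geq_1X$. Indeed, for $t<n$ we have
$\Pr{X_n+Z_n>t}\geq\Pr{X_n>t}=\Pr{X>t}$, while for $t\geq n$,
\[
  \Pr{X_n+Z_n>t}\geq\Pr{X\geq c}\,\Pr{Z_n>t-c}=\Pr{X>t}.
\]
Moreover, for every $a>0$, dominated convergence gives
\[
  1\leq\E{\ee^{aZ_n}}
   \leq1+\rho^{-1}\,\E{\ee^{a(X-c)}\mathbf{1}_{\{X>n\}}}\longrightarrow1.
\]
So $Z_n\in L_M$, and $\Phi(Z_n)\to0$ by Lemma~\ref{lem:zero}. The claim now
follows from $\Phi(X_n)\leq\Phi(X)\leq\Phi(X_n)+\Phi(Z_n)$.
\end{proof}

By Step~2, $\Psi(X)=\int K_a(X)\,\dd\mu(a)$ is a monotone additive statistic
on $L_M$, so Lemma~\ref{lem:truncation} applies to $\Psi$ as well as to
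$\Phi$. The two agree on bounded random variables. Truncating from above shows
that they agree on every $X\in L_M$ that is bounded below. Truncating from
below then shows that they agree on all of $L_M$. This proves
Theorem~\ref{thm:unbounded}. \qed

\end{document}
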